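\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{{\bf E}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\begin{document}
\begin{center}
{\large\bf Among densities, absolute moments of sums characterize\\
the normal law for small orders but not for large ones}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.} Let $S_n$ be the sum of $n$ independent copies of $X$. Suppose that, for
one order $p>0$ which is not an even integer, $\E|S_n|^p$ takes the standard normal value for every
$n$. Braverman, Mallows and Shepp (1995) asked, for $p=1$, whether $X$ must be normal, and a
counterexample with atoms was found recently. We study laws satisfying Cram\'er's continuity
condition, in particular all laws with a density, and show that the answer depends on $p$. It is
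positive for all sufficiently small $p$. It is negative for all sufficiently large $p$, with an
analytic density as a counterexample. For every non-even $p$, including $p=1$, a solution in this
class has an exponential moment, and it is normal unless
$\E[e^{\theta X}]<\infty=\E[|X|e^{\theta X}]$ for some $\theta\ne0$. Whether this exception occurs
for $p=1$ is left open. In the same class, two non-even orders always characterize the normal law.
\medskip\hrule\bigskip

\noindent{\bf 1. Introduction}

Absolute moments of a single order can identify a distribution, if enough transforms of the
distribution are observed. Hall (1983) proved this for the family of all translates. On the
half-line, Lin and Hu (2018) showed that a sequence of translates is enough, by means of integral
formulas of a type going back to Hsu (1951). In this paper the transforms are the convolution
powers, and the law to be identified is the normal one.

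We begin with Hsu's formula. Let $X\sim F$ have characteristic function (ch.f.) $\phi$. If $m\ge0$
is an integer, $2m<p<2m+2$ and $\E|X|^p<\infty$, then
\begin{equation}\label{hsu}
\E|X|^p=c_p\int_0^\infty\Bigl(\re\phi(t)-\sum_{k=0}^m\frac{(-1)^k\E[X^{2k}]}{(2k)!}\,t^{2k}\Bigr)
\frac{dt}{t^{p+1}},
\end{equation}
where $c_p=-\frac2\pi\Gamma(p+1)\sin(p\pi/2)\neq0$ (see Lin and Hu 2018, Theorem 1$'$). Write
$S_n=X_1+\cdots+X_n$ for a sum of independent copies of $X$, and $\gamma_p$ for the $p$th absolute
moment of $N(0,1)$. If $X\sim N(0,1)$, then
\begin{equation}\label{exact}
\E|S_n|^p=\gamma_p\,n^{p/2},\qquad n=1,2,\ldots.
\end{equation}
The two sides are asymptotically equivalent for every $X$ with mean $0$, variance $1$ and
$\E|X|^p<\infty$ (see von Bahr 1965). The problem is whether equality forces normality.

Braverman, Mallows and Shepp (1995) proved that $N(0,1)$ is the only \emph{symmetric} solution of
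\eqref{exact} for $p=1$, and left the general case open. A recent preprint (arXiv:2612.20988)
constructs a non-normal solution for $p=1$, whose law has atoms. It also records a uniqueness
theorem of Il'inskii and Chistyakov, extending one of Braverman, in which $\phi$ is assumed real
near the origin. For related questions see Urbanik (1993) and, in continuous time, Peligrad and Utev
(2006).

These results do not say what happens for asymmetric densities. We consider, more generally, all
laws satisfying Cram\'er's condition
\begin{equation}\label{C}
\limsup_{|t|\to\infty}|\phi(t)|<1,
\end{equation}
with no assumption of symmetry or of further moments. We show that in this class the
characterization can fail only through one special kind of exponential tail. This does not happen
when $p$ is small enough, and it does happen when $p$ is large enough.

Section 2 contains the statements. The lemmas are in Section 3 and the theorems are proved in
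Section 4. Section 5 comments on the results and on what remains open.

\bigskip\noindent{\bf 2. Main results}

For the positive results we need less than \eqref{exact}, namely
\begin{equation}\label{H}
\E|X|^p<\infty\quad\hbox{and}\quad \E|S_n|^p=\gamma_p\,n^{p/2}+O(n^{-k})\ \ \hbox{for every }k.
\end{equation}
Call $X$ \emph{critical} if there is a real $\theta\ne0$ such that
$$\E[e^{\theta X}]<\infty\quad\hbox{and}\quad\E[|X|e^{\theta X}]=\infty.$$
A typical example is a density asymptotic to $cx^{-3/2}e^{-\theta x}$ as $x\to\infty$.

\head{Theorem 1.} Let $p>0$ not be an even integer, and let $X$ satisfy \eqref{C} and \eqref{H}.
Then\\
(a) $\E[e^{\delta|X|}]<\infty$ for some $\delta>0$;\\
(b) either $X\sim N(0,1)$, or $X$ is critical.

\head{Corollary 1.} Under the assumptions of Theorem 1, suppose that $X$ has a log-concave density,
or that the set $\{\theta:\E[e^{\theta X}]<\infty\}$ is open. Then $X\sim N(0,1)$.

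\medskip
For small orders the critical case can be excluded.

\head{Theorem 2.} There is an absolute constant $p_0\in(0,1)$ with the following property. If
$0<p\le p_0$ and $X$ satisfies \eqref{C} and \eqref{H}, then $X\sim N(0,1)$.

\medskip
For large orders it occurs, even with exact equality.

\head{Theorem 3.} There is an absolute constant $p_1$ such that, for every $p\ge p_1$, some
non-normal $X$ with mean $0$ and variance $1$ satisfies \eqref{exact}. Its density is strictly
positive on $\mathbb R$ and extends to an entire function.

\medskip
A second order removes the exception. By Theorem 3, the number two below cannot in general be
lowered.

\head{Theorem 4.} Let $X$ satisfy \eqref{C}. If \eqref{H} holds for two distinct positive orders,
neither of them an even integer, then $X\sim N(0,1)$.

\bigskip\noindent{\bf 3. Lemmas}

Lemmas 1--5 serve the positive results, and Lemmas 6 and 7 serve Theorem 3. The letters $C,c$ denote
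positive constants that may change from line to line. \emph{In Lemmas 1--4 the assumptions of
Theorem 1 are in force.}

\head{Lemma 1.} $X$ has mean $0$, variance $1$ and finite moments of all orders.

\noindent{\bf Proof.} By \eqref{H}, $S_n/\sqrt n$ is bounded in probability. This implies $\E[X]=0$
and $\E[X^2]<\infty$ (Ledoux and Talagrand 1991, Section 10.1). Convergence of the $p$th moments in
the central limit theorem then gives $\E[X^2]=1$. Suppose that $\E[X^{2m}]<\infty$, where $m\ge1$
and $2m+2>p$. This is true for $m=\max\{1,\lfloor p/2\rfloor\}$, so it is enough to deduce
$\E[X^{2m+2}]<\infty$.

Choose a bounded $X'$ which satisfies \eqref{C} and has the same first $2m$ moments as $X$. To get
one, restrict $F$ to a long interval, and restore the moments of orders $0,\ldots,2m$ by adding a
small polynomial multiple of $F$ on a fixed interval containing $2m+1$ points of the support. (The
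support is infinite by \eqref{C}.) The new law is close to $F$ in total variation, so \eqref{C}
persists. Let $\psi$ be its ch.f.\ and $S_n'$ its partial sums. For a standardized law with all
moments and with \eqref{C}, the Edgeworth expansion of the distribution function of $S'_n/\sqrt n$
has remainder $o(n^{-(k-2)/2})(1+|x|)^{-k}$ for each $k\ge3$ (Petrov 1975, Chapter VI). The terms of
odd order contribute nothing to $\E|S_n'|^p$. In view of \eqref{H}, the sequence
$$d_n=\frac{\E|S_{n+1}|^p-\E|S'_{n+1}|^p}{(-1)^{m+1}c_p\,(n+1)}$$
therefore has an asymptotic expansion in the powers $n^{p/2-j}$, $j=1,2,\ldots$.

Put $\Delta=\phi-\psi$ and $\phi_u=\psi+u\Delta$. By \eqref{hsu},
\begin{equation}\label{dn}
d_n=(-1)^{m+1}\int_0^\infty\!\!\int_0^1\re\bigl(\phi_u(t)^n\Delta(t)\bigr)\,du\,\frac{dt}{t^{p+1}}.
\end{equation}
The function $g(x)=(-1)^{m+1}\bigl(\cos x-\sum_{k\le m}(-1)^kx^{2k}/(2k)!\bigr)$ is comparable to
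$\min\{x^{2m},x^{2m+2}\}$. Let $G(t)=\E[g(tX)]\ge0$. Then $G(t)=o(t^{2m})$ and
$$(-1)^{m+1}\re\Delta=G+O(t^{2m+2}).$$
The remainder of $\sin x$ after the term of degree $2m-1$ is at most $C|x|^m g(x)^{1/2}$ in modulus.
Fix $\eps\in(0,1)$. Splitting the expectation at a large value of $|X|$ and using the
Cauchy--Schwarz inequality on the outer part, we get
$|\im\Delta|\le C_\eps t^{2m+1}+\eps t^mG^{1/2}$. Hence, for $0<t<1$,
$$t^{-2}(t^3+|\im\Delta|)\,|\im\Delta|\le C_\eps t^{2m+2}+C\eps G.$$
Also $\phi_u=1-t^2/2+o(t^2)$ uniformly in $u$. So for $0<t<\delta=\delta(\eps)$,
$$|\phi_u^n-e^{-nt^2/2}|\le\eps e^{-nt^2/4},$$
$$|\im\phi_u^n|\le n|\phi_u|^{n-1}|\im\phi_u|\le Ce^{-nt^2/4}\,t^{-2}(t^3+|\im\Delta|).$$
The range $t\ge\delta$ in \eqref{dn} is exponentially small by \eqref{C}. Altogether,
\begin{equation}\label{rec}
|d_n-I(n)|\le C\eps I(n/2)+C_\eps n^{-\sigma},\qquad
I(x)=\int_0^1e^{-xt^2/2}\,\frac{G(t)}{t^{p+1}}\,dt,
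\end{equation}
where $\sigma=m+1-p/2>0$ and $C$ does not depend on $\eps$.

We have $I(n)=o(n^{1-\sigma})$. If $2m>p$, this follows from $G=o(t^{2m})$. If $2m<p$, then
$\sigma<1$ and $I$ is bounded by \eqref{hsu}. Thus $d_n=o(n^{1-\sigma})$, and the asymptotic
expansion improves this to $d_n=O(n^{-\sigma})$. Now take $C\eps\le2^{-\sigma-1}$ in \eqref{rec}. It
follows that $n^\sigma I(n)$ is bounded along the powers of $2$. By Fatou's lemma its lower limit is
at least $c\,\E[X^{2m+2}]$, which is therefore finite. \hfill$\square$

\medskip
Let $M(\theta)=\sum_k\E[X^k]\theta^k/k!$, so far only a formal series. Let
$\theta(r)=r+O(r^2)$ be the formal solution of $M(\theta(r))=e^{r^2/2}$.

\head{Lemma 2.} The formal series $V(r)=1-(r/\theta(r))^p$ is odd. Equivalently,
\begin{equation}\label{formal}
\Bigl(\frac r{\theta(r)}\Bigr)^p+\Bigl(\frac{-r}{\theta(-r)}\Bigr)^p=2.
\end{equation}
{\bf Proof.} Fix an integer $h>p$ and put $W_n(z)=z^n(1-z)^h$. Apply \eqref{hsu} to $S_n$ and take
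the $h$th difference in $n$. This removes the moments $\E[S_n^{2k}]$, which are polynomials in $n$
of degree less than $h$. By \eqref{C} and \eqref{H}, for all $\delta>0$ and all $k$,
$$\re\int_0^\delta W_n(\phi(t))\frac{dt}{t^{p+1}}
=\int_0^\delta W_n(e^{-y^2/2})\frac{dy}{y^{p+1}}+O(n^{-k}).$$
Take $N$ large and then $\delta$ small. Replacing $\phi$ by its Taylor polynomial $\phi_N$ of degree
$N$ changes the left side by $O(n^{(p+1-N)/2})$. Let $\tau(y)=y+O(y^2)$ be the analytic solution of
$\phi_N(\tau(y))=e^{-y^2/2}$. Move the path $[0,\delta]$ to the arc $\tau([0,\delta])$, followed by
the segment from $\tau(\delta)$ to $\delta$, on which $|\phi_N|<1$. We obtain
\begin{equation}\label{watson}
\int_0^\delta W_n(e^{-y^2/2})\,\re\bigl(\tau'\tau^{-p-1}-y^{-p-1}\bigr)\,dy=O(n^{(p+1-N)/2}).
\end{equation}
Up to degree $N-2$, the series $(y/\tau(y))^p$ agrees with $1-V(iy)$. Suppose that $j$ is the least
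even index for which the coefficient $V_j$ is nonzero. The real part in \eqref{watson} is then
asymptotic to $i^j(j/p-1)V_j\,y^{j-p-1}$ as $y\to0$. Since $j\ne p$, the integral has exact order
$n^{(p-j)/2-h}$. For large $N$ this is a contradiction. \hfill$\square$

\medskip
The next two lemmas are nonlinear relatives of Pringsheim's theorem on series with nonnegative
coefficients. They use a classical majorant (cf.\ Lax 1953). For a formal series $f=\sum f_kz^k$ put
$\|f\|=\sup_k(k+1)^2|f_k|$, so that $\|fg\|\le C\|f\|\,\|g\|$. Let $H$ be analytic near the origin
of $\mathbb C^j$, without constant or linear terms. If $f^1,\ldots,f^j$ have small norms and no
constant terms, then
\begin{equation}\label{alg}
\|H(f^1,\ldots,f^j)\|\le C\max_i\|f^i\|^2 .
\end{equation}
Moreover, the $k$th coefficient of $H(f^1,\ldots,f^j)$ involves only coefficients of index less than
$k$.

\head{Lemma 3.} The series $M$ has a positive radius of convergence.

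\noindent{\bf Proof.} Let $Y$ be the product of two independent variables, one with law $x^2dF(x)$
and the other with density $2(1-u)$ on $(0,1)$. (This is a two-sided form of the second-order
equilibrium distribution.) Formally $\E[e^{\theta Y}]=2(M(\theta)-1)/\theta^2$, so
\begin{equation}\label{Y}
\E[e^{\theta(r)Y}]=\frac{2(e^{r^2/2}-1)}{r^2}\,(1-V)^{2/p}=1-\frac2pV+H(r,V),
\end{equation}
with $H$ as in \eqref{alg}. Substitute $r=\eps\ell(z)$, where
$\ell(z)=\sum_{k\ \rm odd}z^k/(k+1)^2$. The series $v(z)=V(\eps\ell(z))$ is odd. We show that, for a
large $A\ge1$ and a small $\eps$,
\begin{equation}\label{vk}
|v_k|\le A\eps/(k+1)^2\qquad\hbox{for all odd }k.
\end{equation}
Then $V$ converges near $0$, hence so do $\theta(r)$ and $M$.

For $k=1$ we need only $A\ge|V_1|$. Let $k\ge3$ be odd, and assume \eqref{vk} for smaller indices.
Constants below do not depend on $A,\eps,k$, provided $A\eps$ is small. Let $v^*$ be the part of $v$
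of degree less than $k$, and put
$$\theta^*=\eps\ell\,(1-v^*)^{-1/p}=\eps(\ell+\eta),\qquad\|\eta\|\le CA\eps.$$
Let $e_j(y)$ be the $j$th coefficient of $e^{y\theta^*}$. Replacing $v$ by $v^*$ in $\theta$ and in
$H$ does not change the coefficients of index at most $k$. It changes those of index $k+1$ by
$O(A\eps|v_k|)$. Since $v_{k+1}=0$, \eqref{alg} and \eqref{Y} give
\begin{equation}\label{two}
\E[e_k(Y)]=-\frac2pv_k+O\Bigl(\frac{A^2\eps^2}{k^2}\Bigr),\qquad
\E[e_{k+1}(Y)]=O\Bigl(\frac{A^2\eps^2}{k^2}+A\eps|v_k|\Bigr).
\end{equation}

We claim that for all real $y$,
\begin{equation}\label{pos}
|e_k(y)|\le C_1e_{k+1}(y)+C\eps|y|/k^2 .
\end{equation}
For $1\le t\le2$, the $j$th coefficient of $e^{t\ell}$ lies between $\frac18(j+1)^{-2}$ and
$C(j+1)^{-2}$. The lower bound comes from the terms $1+t\ell+t^2\ell^2/2$. Bounds of the same form
hold for $e^{t(\ell+\eta)}$, as $\|\eta\|$ is small. So there is a constant $C_1$ such that both
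$$e^{t(\ell+\eta)}\qquad\hbox{and}\qquad(C_1-z)\,e^{t(\ell+\eta)}$$
have nonnegative coefficients. Multiplying by powers of $e^{\ell+\eta}$ extends this to all
$t\ge1$. Hence $0\le e_k(y)\le C_1e_{k+1}(y)$ for $y\ge1/\eps$. Replacing $z$ by $-z$ gives
$0\le-e_k(y)\le C_1e_{k+1}(y)$ for $y\le-1/\eps$. For $|y|\le1/\eps$ we have
$\|e^{y\theta^*}-1\|\le C\eps|y|$. This proves \eqref{pos}.

Taking expectations in \eqref{pos} and using \eqref{two}, we find
$$|v_k|\le C(\eps+A^2\eps^2)/(k+1)^2+CA\eps|v_k|.$$
This gives \eqref{vk} if $A$ is chosen large and then $\eps$ small. \hfill$\square$

\medskip
From now on $M(\theta)=\E[e^{\theta X}]$. Let $r_0\in(0,\infty]$ be the supremum of those $r>0$ for
which the equation $M=e^{r^2/2}$ has roots $a=a(r)>0$ and $-b=-b(r)<0$ in the interior of
$\{M<\infty\}$. The functions $a$ and $b$ are increasing and analytic, so \eqref{formal} gives
\begin{equation}\label{ab}
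a^{-p}+b^{-p}=2r^{-p},\qquad0<r<r_0.
\end{equation}
If $r_0<\infty$, then $a$ and $b$ have finite limits $a_0$ and $b_0$ at $r_0$, and
$M(a_0)=M(-b_0)=e^{r_0^2/2}$.

\head{Lemma 4.} If $r_0<\infty$, then $M'(a_0-)=\infty$ or $M'(-b_0+)=-\infty$.

\noindent{\bf Proof.} Suppose both derivatives are finite. Fix $r\in(r_0/2,r_0)$. All constants and
domains of analyticity below are independent of $r$. Define power series $\xi_\pm$ in $\zeta$,
without constant terms, by
$$M(a+\xi_+)=M(-b-\xi_-)=e^{r^2/2}+\zeta.$$
These equations can be written as
\begin{equation}\label{xi}
m_\pm\xi_\pm+N_\pm(\xi_\pm)+H_\pm(\xi_\pm)=\zeta .
\end{equation}
Here $m_+=M'(a)$ and $m_-=-M'(-b)$ lie in $[c,C]$. The series
$$N_+(\xi)=\E[e^{aX}(e^{\xi X}-1-\xi X);\,X>0]$$
has nonnegative coefficients. The same expectation over $X<0$ is $H_+(\xi)$, which is analytic and
uniformly bounded in a fixed disc. The series $N_-,H_-$ are defined in the same way from $-X$ and
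$b$.

By \eqref{ab},
$(a+\xi_+)^{-p}+(b+\xi_-)^{-p}=2\,(2\log(e^{r^2/2}+\zeta))^{-p/2}$. Expand this identity, and
eliminate the terms linear in $\xi_\pm$ by \eqref{xi}. The terms linear in $\zeta$ must cancel, and
what remains is
\begin{equation}\label{NN}
c_+N_+(\xi_+)+c_-N_-(\xi_-)=H(\xi_+,\xi_-,\zeta),\qquad c_\pm\in[c,C],
\end{equation}
with $H$ as in \eqref{alg}.

Substitute $\zeta=\eps\sum_{k\ge1}z^k/(k+1)^2$. We claim that the $k$th coefficient of
$m_\pm\xi_\pm$ lies between $\frac12\eps(k+1)^{-2}$ and $2\eps(k+1)^{-2}$. Assume this for indices
less than $k$. The $k$th coefficients of $H$ and $H_\pm$ are then $O(\eps^2/k^2)$. Those of
$N_\pm(\xi_\pm)$ are nonnegative, so by \eqref{NN} they are $O(\eps^2/k^2)$ too. For a fixed small
$\eps$, \eqref{xi} now gives the claim for the index $k$.

The coefficients of $N_\pm(\xi_\pm(z))$ are thus summable. By positivity,
$N_\pm(\eps/(4m_\pm))<\infty$. So $M$ is finite at $a+c$ and at $-b-c$. Letting $r\to r_0$, we see
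that $a_0$ and $-b_0$ are interior points of $\{M<\infty\}$. This contradicts the definition of
$r_0$. \hfill$\square$

\medskip
The following lemma is purely analytic. It is in the spirit of the quantitative forms of
Marcinkiewicz's theorem (Eremenko and Fryntov 2021), but the absence of zeros is here a conclusion.
Write $D_R=\{|z|<R\}$. We shall use the Beurling--Nevanlinna inequality (Ransford 1995, Section
4.5): if $u\le1$ is subharmonic in $D_R$ and $\inf_{|z|=t}u\le0$ for all $0\le t<R$, then
$u(z)\le\frac4\pi\sqrt{|z|/R}$.

\head{Lemma 5.} For each $p>0$ there is a $\delta\in(0,1/8)$, which can be taken the same for all
$p\le1$, with the following property. Let $M(z)=1+z^2/2+O(z^3)$ be analytic in $D_R$, and suppose
that the solution $\theta(r)=r+O(r^2)$ of $M(\theta(r))=e^{r^2/2}$ satisfies \eqref{formal}. Then
$M(z)\ne0$ and $|\log M(z)|\le2|z|^2$ for $|z|\le\delta R$.

\noindent{\bf Proof.} Constants depend only on $p$, and are absolute when $p\le1$. Define the local
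involution $\iota(z)=-z+O(z^2)$ by $\iota(\theta(r))=\theta(-r)$. Near the origin, the analytic set
$\{(z,w)\in D_R^2:M(z)=M(w)\}$ consists of the diagonal and the graph of $\iota$. Let $\mathcal C$
be its irreducible component containing this graph. It is invariant under $(z,w)\mapsto(w,z)$, and
neither coordinate is constant on it. For $0<|z|<R$ put
$$\Phi(z)=\max\bigl(\{0\}\cup\{\log|z/w|:(z,w)\in\mathcal C\}\bigr)\in[0,\infty].$$
Then $\Phi(z)\to0$ as $z\to0$, and we set $\Phi(0)=0$. By the maximum modulus principle,
\begin{equation}\label{mm}
\Phi(z)=0\quad\hbox{whenever }|M(z)|=\max_{|z'|=|z|}|M(z')|.
\end{equation}
Let $\rho\in(0,R]$ be the largest radius such that $\Phi\le\log2$ on $D_\rho$.

\emph{Step 1: $M$ has no zeros in $D_{\rho/2}$, and $K=\log M$ satisfies}
\begin{equation}\label{K}
2K(z)/z^2=1+O(|z|/\rho),\qquad K'(z)/z=1+O(|z|/\rho)\qquad(|z|\le c\rho).
\end{equation}
By symmetry, $|z|/2\le|w|\le2|z|$ on $\mathcal C\cap D_\rho^2$. So
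$\mathcal C\cap(D_{\rho/2}\times D_\rho)$ is a finite branched covering of $D_{\rho/2}$. Let
$t\le\rho/2$ be the largest radius such that $\iota$ is analytic and $M\ne0$ in $D_t$. By
continuity, the graph of $\iota$ over $D_t$ stays in this covering. Hence $\Lambda=\log(-\iota/z)$ is
analytic in $D_t$, with $\Lambda(0)=0$ and $|\re\Lambda|\le\log2$. Near $0$, \eqref{formal} reads
\begin{equation}\label{KL}
(2K/z^2)^{p/2}\,(1+e^{-p\Lambda})=2.
\end{equation}
The corresponding identity between moduli continues to all of $D_t$. So neither factor vanishes, and
\eqref{KL} holds in $D_t$.

Suppose $t<\rho/2$, and let $z\to z_0$ inside $D_t$, where $|z_0|=t$. Near $z_0$ the function
$\iota$ is given by a Puiseux series. By \eqref{KL}, $|K(z)|$ is asymptotic to a positive multiple
of $|z-z_0|^{-\nu}$ for some $\nu\ge0$. At a zero of $M$ it would grow logarithmically. Therefore
$M(z_0)\ne0$, $\nu=0$ and $K(z_0)\ne0$. Solving \eqref{KL} for $e^{-p\Lambda}$, which is bounded
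away from $0$, continues $\iota$ analytically across $z_0$. This holds for every such $z_0$,
contrary to the choice of $t$. So $t=\rho/2$. The Borel--Carath\'eodory inequality gives
$|\Lambda|\le C|z|/\rho$ on $D_{\rho/4}$, and \eqref{K} follows from \eqref{KL}.

\emph{Step 2: $|w|\ge c\min\{\rho,|z|\}$ everywhere on $\mathcal C$.} Remove from $\mathcal C$ the
discrete set consisting of its singular points and of the zeros of $zwM(z)(M(z)-1)$. What is left is
connected. Continue \eqref{formal} along paths in it. At each of its points we obtain a branch $L$
of $\log M(z)=\log M(w)$, and branches
$$\alpha=(2L/z^2)^{p/2},\qquad\beta=(2L/w^2)^{p/2},\qquad\hbox{with }\alpha+\beta=2.$$
Differentiation along $\mathcal C$ gives $\alpha\,dz/z+\beta\,dw/w=dL/L$, that is,
\begin{equation}\label{ode}
\frac{dw/w}{dz/z}=-\frac{\alpha/\beta}{1-B},\qquad B=\frac{wM'(w)}{\beta L\,M(w)}.
\end{equation}
Let $U$ be the part of $\mathcal C$ where $|w|<\eps\min\{\rho,|z|\}$. On $U$ we have
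$|\alpha/\beta|\le\eps^p$, hence $|\beta|\ge2/(1+\eps^p)$. Since $|L|=\frac12|w|^2|\beta|^{2/p}$,
\eqref{K} gives, for small $\eps$,
$$|B|\le(1+C\eps)(1+\eps^p)\Bigl(\frac{1+\eps^p}2\Bigr)^{2/p}.$$
This bound tends to $4^{-1/p}$ as $\eps\to0$. For $p\le1$ it is at most $(1+C\eps)(1+\eps)^2/2$, by
the power mean inequality. So we can fix $\eps$ with $|B|\le1-c$ on $U$.

The left side of \eqref{ode} is meromorphic on the normalization of $\mathcal C$, and it is now
bounded by a constant $C_2$ over $U$. Suppose that some point has
$|w|<\eps e^{-\pi C_2}\min\{\rho,|z|\}$. Rotate $z$, through an angle at most $\pi$, to a point of
maximum modulus of $M$ on its circle, and lift this path to $\mathcal C$. While the lift is in $U$,
$|w|$ changes by a factor at most $e^{\pi C_2}$. So the lift exists up to the end and stays in $U$.
This contradicts \eqref{mm}.

\emph{Step 3.} By Step 2, $\Phi\le\log(CR/\rho)$ in $D_R$. Given $z_1\ne0$, choose $t\in(|z_1|,R)$
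so that no point of $\mathcal C$ over $z_1$ has $|w|=t$. Then $\mathcal C\cap\{|w|<t\}$ is empty or
a finite branched covering over a neighborhood of $z_1$. Thus $\Phi$ is continuous, and off a
discrete set it is locally the maximum of finitely many harmonic functions. So $\Phi$ is subharmonic
in $D_R$. If $\rho<R$, then \eqref{mm} and the Beurling--Nevanlinna inequality give
$$\log2\le\frac4\pi\sqrt{\rho/R}\,\log(CR/\rho).$$
In every case $\rho\ge cR$, and the lemma follows from Step 1. \hfill$\square$

\medskip
We turn to the construction for Theorem 3. Write $z=x+iy$ and
$T(q)=\{0<x\le q,\ |y|\le10^3\}$. For an analytic function $h$ that is real on the real axis, put
$$\mathcal Dh(z)=\re h(x+iy)-h(x),\qquad\omega(z)=y^2|z|^{-3/2}.$$
The formula $\re\sqrt z=\sqrt{(|z|+x)/2}$ gives $\mathcal D\sqrt z\ge\omega/8$ for $x>0$. Call a
family of functions $h$ \emph{negligible} on $T(q)$ if $|z|^{j-1/2}h^{(j)}(z)\to0$ uniformly there
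for $j=0,1,2$. In that case $|\mathcal Dh|=o(1)\,\omega$. Indeed, use Taylor's formula when
$|y|\le x$, and the bound for $h$ itself when $|y|>x$.

\head{Lemma 6.} Let $q\in[1/2,1]$, let $d\to0+$, and let $h(z)=-d^2g(z)/(q-z)$. Suppose that $g$ is
analytic in
$$\Pi=\{x<q-d/4,\ |z|<2\cdot10^3\}\setminus(-\infty,0]$$
and real on the real axis, that $|g(z)|\le C|z|$, and that $g\to1$ uniformly on
$\Pi\cap\{|z-q|\le d^{1/2}\}$. (Both $q$ and $g$ may depend on $d$.) Then
$\mathcal Dh\ge-o(1)\,\omega$ on $T(q-d/2)$, and $h'(q-td)\to-t^{-2}$ for each fixed $t\ge1$.

\noindent{\bf Proof.} Put $s=q-x$. Cauchy's estimates on discs of radius $\min\{|z|,s\}/2$ give
$|z|^{j-1/2}|h^{(j)}|\le Cd^2/s^3$ for $j\le2$. So $h$ is negligible where $s\ge d^{3/5}$.

Now let $d/2\le s\le d^{3/5}$, and write $h=h_0+h_1$ with $h_0=-d^2/(q-z)$. At points $z'\in\Pi$
with $|\re z'-x|<s/2$ we have $h_1(z')=o(d^2/s)$, because either $g(z')=1+o(1)$, or
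$|q-z'|\ge d^{1/2}$ and $s=o(d^{1/2})$. Consequently $h_1'(x)=o(d^2/s^2)$ and
$$|\mathcal Dh_1|=o(d^2/s)\min\{1,y^2/s^2\},\qquad\hbox{whereas}\qquad
\mathcal Dh_0=\frac{d^2}s\cdot\frac{y^2}{s^2+y^2}.$$
Both assertions follow. \hfill$\square$

\head{Lemma 7.} For every sufficiently large $p$ there are numbers $x_\pm\in(1/2,1)$ and a real odd
rational function $V$, with $V'(0)\ne0$, such that $1-V$ has no zeros or poles on
$$\Omega=\{\re r\ge0,\ \re r^2\le x_+\}\cup\{\re r\le0,\ \re r^2\le x_-\}.$$
Moreover, the functions $\Theta(r)=r(1-V(r))^{-1/p}$ and $a_\pm(z)=\pm\Theta(\pm\sqrt z)$ satisfy:\\
(a) $|\arg(\Theta/r)|\le\pi/12$ and $|\Theta|\le2|r|$ on $\Omega$, and $|\Theta|\ge|r|^{4/5}$ there
if $|r|\ge30$;\\
(b) $a_\pm'(x_\pm)<0$;\\
(c) $\mathcal Da_\pm(x+i\sigma x)\ge c\sqrt x\,\min\{\sigma^2,|\sigma|^{2/5}\}$ for
$0<x\le x_\pm$ and $\sigma\in\mathbb R$.

\noindent{\bf Proof.} The polynomial $P(r)=(15r-10r^3+3r^5)/8$ is odd, and
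$$1-P(r)=(1-r)^3(8+9r+3r^2)/8.$$
The zeros of the quadratic factor have $\re r^2=11/6$. So $\log(1-P)$ is analytic, with bounded
imaginary part, on the star-shaped region $\re r^2<1$. Put
$$d=p^{-11/10},\qquad q_1=1-p^{-2/5},\qquad q_2=q_1-d,\qquad
\mu=1-P(\sqrt{q_1})\asymp p^{-6/5},$$
$$V_1(r)=P(r)-\frac{p\mu d^2\,r}{q_1-r^2},\qquad V(r)=V_1(r)+\frac{\eps r}{q_2-r^2}.$$
Let $a^0_\pm$ and $a_\pm^1$ be defined like $a_\pm$, with $P$ and $V_1$ in place of $V$. We first
let $p\to\infty$. Afterwards we fix $p$ and let $\eps\to0+$.

On bounded parts of $\{\re r^2\le q_1\}$, the function $\log(1-P)$ and its first two derivatives are
$O(p^{4/5})=o(p)$. Hence $a^0_\pm-\sqrt z$ is negligible on $T(q_1)$.

\emph{The first pole.} We have $|1-P|\ge c\mu(1+|r|)$ on $\{\re r^2\le q_1\}$, and the factor $\mu$
can be omitted when $\re r\le0$. It follows that $(1-V_1)/(1-P)=1+O(pd)=1+o(1)$ uniformly on
$\{\re r^2\le q_1-d/4\}$. On the corresponding set $\Pi$ of Lemma 6,
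$$a_+^1-a^0_+=-\frac{d^2g(z)}{q_1-z},\qquad
g(z)=a_+^0(z)\,\frac{\mu\sqrt z}{1-P(\sqrt z)}\,(1+O(pd)).$$
Since $d^{1/2}=o(1-q_1)$, Lemma 6 applies. On the other side,
$|a_-^1-a_-^0|\le C\mu d|z|$ on $\Pi$. As $\mu/d\to0$, Cauchy's estimates show that $a_-^1-a_-^0$ is
negligible on $T(q_2)$. Set $x_+=q_1-6d/5$. For large $p$ we conclude that
$\mathcal Da^1_\pm\ge\omega/10$ on $T(q_2)$, and that
$$(a^1_+)'(x_+)=\tfrac12-\tfrac{25}{36}+o(1)<0,\qquad(a_-^1)'(q_2)=\tfrac12+o(1)<\tfrac34.$$

\emph{The second pole.} Fix such a $p$. Since $x_+<q_2$, the difference $a_+-a_+^1$ is negligible on
$T(x_+)$ as $\eps\to0$. Define $d_2>0$ and $x_-$ by
$$d_2^2=\frac{\eps\sqrt{q_2}\,a_-^1(q_2)}{p\,(1+V_1(\sqrt{q_2}))},\qquad x_-=q_2-d_2.$$
Then $(1-V)/(1-V_1)=1+O(d_2)$ on $\{\re r^2\le q_2-d_2/4\}$, and Lemma 6 applies to $a_--a_-^1$ with
the parameters $q_2,d_2$. For small $\eps$ we obtain (b), together with
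$\mathcal Da_\pm\ge\omega/20$ on $T(x_\pm)$.

The ratio $(1-V)/(1-P)$ is uniformly close to $1$ on $\Omega$, and $V'(0)$ is close to $15/8$. This
gives (a) and the assertions about $V$. For $0<x\le x_\pm$ and $|y|\ge10^3$, (a) shows that
$\re a_\pm(z)\ge\frac12|z|^{2/5}$ and $a_\pm(x)\le2$. So $\mathcal Da_\pm\ge\frac14|y|^{2/5}$ there.
Combined with the bound on $T(x_\pm)$, this proves (c). \hfill$\square$

\bigskip\noindent{\bf 4. Proofs of main results}

\head{Proof of Theorem 1.} Part (a) follows from Lemma 3. If $r_0<\infty$, then $X$ is critical by
Lemma 4. If $r_0=\infty$, then \eqref{ab} gives $a,b\ge2^{-1/p}r$ for all $r$, so $M$ is entire. By
Lemma 5, applied for every $R$, $\log M$ is entire and $|\log M(z)|\le2|z|^2$. Hence
$\log M(z)=z^2/2$. \hfill$\square$

\head{Proof of Corollary 1.} If the density $f$ is log-concave and $e^{\theta x}f(x)$ is integrable,
then this product is log-concave and so has all moments. If $\theta$ is an interior point of
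$\{M<\infty\}$, then again $\E[|X|e^{\theta X}]<\infty$. In neither case is $X$ critical.
\hfill$\square$

\head{Proof of Theorem 2.} Let $p\le1$ and suppose that $X$ is not standard normal. As just shown,
$r_0<\infty$. By Lemma 4 we may assume, after a change of sign, that $M'(a_0-)=\infty$. Regard $a$
and $b$ as functions of $x=r^2$. They vanish at $0$, and they are concave because $\log M$ is
convex. Put
$$\alpha=(r/a)^p,\qquad\beta=(r/b)^p,\qquad
s_a=\frac{d\log a}{d\log x},\qquad s_b=\frac{d\log b}{d\log x}.$$
Then $s_a,s_b\in(0,1]$. From \eqref{ab} and its derivative,
\begin{equation}\label{sab}
\alpha+\beta=2,\qquad\alpha s_a+\beta s_b=1.
\end{equation}
As $r\to r_0$ we have $s_a\to0$. So $s_b\to s=1/\beta_0$, where $\beta_0=(r_0/b_0)^p$. In particular
$\beta_0\ge1$, whence $b_0\le r_0\le a_0$ and $M$ is analytic in $D_{b_0}$.

Let $\delta$ be the absolute constant of Lemma 5, and let $r_1$ be the value of $r$ at which
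$b=\delta b_0$. The lemma gives $r_1\le2\delta b_0\le2\delta r_0$. In particular $\beta\le2^p$ at
$r_1$. Since $b$ lies below its tangent at $x=r_0^2$,
$$\delta b_0\le b_0\bigl(1-s+s\,r_1^2/r_0^2\bigr)\le b_0(1-s+4\delta^2).$$
As $\delta<1/8$, this yields
\begin{equation}\label{low}
\beta_0-1\ge1-s\ge\delta/2.
\end{equation}
On the other hand, $d\beta/d\log x=p\beta(\frac12-s_b)\le p$. By \eqref{sab},
$\beta-1=1-\alpha\le\beta s_b\le2s_b$. Therefore
$$\frac d{d\log x}\bigl((\beta-1)^+\bigr)^2\le4p\,\frac{d\log b}{d\log x}.$$
Integration from $r_1$ to $r_0$ gives
$$(\beta_0-1)^2\le(2^p-1)^2+4p\log(1/\delta).$$
This contradicts \eqref{low} when $p$ is below an absolute constant. \hfill$\square$

\head{Proof of Theorem 3.} Take $p>3$ so large that Lemma 7 applies. For $\lambda>0$ define
\begin{equation}\label{f}
f_\lambda(\xi)=\frac1{2\pi i}\int_{-i\infty}^{i\infty}
e^{\lambda r^2/2-\xi\Theta(r)}\,\Theta'(r)\,dr.
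\end{equation}
Since $|\Theta|\le2|r|$ and $\Theta'/\Theta$ is rational, $f_\lambda$ is entire. It is real on
$\mathbb R$.

\emph{Step 1: the Laplace transform.} The path in \eqref{f} may be moved to either of the paths
$$\Gamma_\pm:\quad r=\pm(1+|t|)/2+it,\qquad t\in\mathbb R.$$
Between them $\re r^2\le1/3$, and the integrand has Gaussian decay. By Lemma 7(a),
$\pm\re\Theta\ge c$ on $\Gamma_\pm$. Use $\Gamma_+$ for $\xi>0$ and $\Gamma_-$ for $\xi<0$. This
shows that $f_\lambda$ decays exponentially and that, for small $\theta$,
\begin{equation}\label{mgf}
\int_{-\infty}^\infty e^{\theta\xi}f_\lambda(\xi)\,d\xi
=\frac1{2\pi i}\Bigl(\int_{\Gamma_+}-\int_{\Gamma_-}\Bigr)
\frac{e^{\lambda r^2/2}\,\Theta'(r)}{\Theta(r)-\theta}\,dr=e^{\lambda r(\theta)^2/2}.
\end{equation}
Here $r(\theta)$ is the local inverse of $\Theta$ at $0$. It is the only pole between the paths,
because there $\Theta$ vanishes only at $0$ and tends to infinity with $r$.

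\emph{Step 2: the absolute moment.} Let $\xi>0$ and $0<x\le x_\pm$. Integrate by parts on
$\Gamma_\pm$, and move this path to the corresponding branch of the hyperbola $\re r^2=x$. This is
allowed, since $\re r^2\le1$ and $\pm\re\Theta\ge c|r|^{4/5}$ between the two paths for large $|r|$.
With $z=r^2=x+iy$ we get
\begin{equation}\label{ken}
f_\lambda(\pm\xi)=\frac\lambda{4\pi\xi}\int_{-\infty}^\infty e^{\lambda z/2-\xi a_\pm(z)}\,dy.
\end{equation}
Fubini's theorem applies as $p>5/2$, and gives
$$\int_{-\infty}^\infty|\xi|^pf_\lambda(\xi)\,d\xi
=\frac{\lambda\Gamma(p)}{4\pi}\int_{-\infty}^\infty
e^{\lambda z/2}\bigl(a_+(z)^{-p}+a_-(z)^{-p}\bigr)\,dy.$$
Because $V$ is odd, $a_+^{-p}+a_-^{-p}=2z^{-p/2}$, which does not involve $V$. The same calculation
is valid for $V=0$, when $f_\lambda$ is the density of $N(0,\lambda)$. Hence
\begin{equation}\label{mom}
\int_{-\infty}^\infty|\xi|^pf_\lambda(\xi)\,d\xi=\gamma_p\,\lambda^{p/2},\qquad\lambda>0.
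\end{equation}

\emph{Step 3: $f_\lambda>0$ on $\mathbb R$ for all large $\lambda$.} Substituting
$r=it/\sqrt\lambda$ in \eqref{f} and using dominated convergence, we see that
$\sqrt\lambda f_\lambda(\sqrt\lambda\,u)$ tends to the standard normal density, uniformly for
bounded $u$. So, for any fixed $C$, we have $f_\lambda>0$ on $[-C\sqrt\lambda,C\sqrt\lambda]$ when
$\lambda$ is large.

Now let $\xi>0$. Since $a_+'(0+)=\infty$ and $a_+'(x_+)<0$, we can choose $x=t^2\in(0,x_+)$, with
$t>0$, such that $a_+'(x)=\lambda/(2\xi)$. Equivalently, $\lambda t=\xi\Theta'(t)$. Put $y=\sigma x$
in \eqref{ken}. Then $f_\lambda(\xi)$ is a positive multiple of
\begin{equation}\label{lap}
\int_{-\infty}^\infty e^{-\xi t\,\Psi_t(\sigma)}\,d\sigma,\qquad
\Psi_t(\sigma)=\frac{\Theta(t\sqrt{1+i\sigma})-\Theta(t)}t-\frac{i\sigma}2\,\Theta'(t).
\end{equation}
For $0<t\le\sqrt{x_+}$, the functions $\Psi_t$ are analytic and uniformly bounded in a fixed disc
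about $0$. They satisfy $\Psi_t(0)=\Psi_t'(0)=0$, and $\Psi_t''(0)$ is real. By Lemma 7(c),
$$\re\Psi_t(\sigma)\ge c\min\{\sigma^2,|\sigma|^{2/5}\},\qquad\sigma\in\mathbb R,$$
so in particular $\Psi_t''(0)\ge2c$. Laplace's method shows that the integral in \eqref{lap} is
asymptotic to $\sqrt{2\pi/(\xi t\,\Psi_t''(0))}$ as $\xi t\to\infty$, uniformly in $t$. Thus
$f_\lambda(\xi)>0$ whenever $\xi t\ge N_0$, where $N_0$ does not depend on $\lambda$.

If $\xi t<N_0$, then $\lambda t^2=\xi t\,\Theta'(t)\le CN_0$. For large $\lambda$ this makes $t$
small, so $\Theta'(t)\ge1/2$ and $\xi\le2\lambda t\le C\sqrt\lambda$. That range has already been
covered. Negative $\xi$ is treated in the same way, with $a_-$ in place of $a_+$.

\emph{Step 4.} Fix $\lambda$ such that $f_{\lambda'}>0$ for all $\lambda'\ge\lambda$. By
\eqref{mgf}, $f_\lambda$ is a probability density with mean $0$ and variance $\lambda$, and its
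$n$th convolution power is $f_{n\lambda}$. Let $\sqrt\lambda\,X$ have density $f_\lambda$. Then
\eqref{mom} gives \eqref{exact}. Finally $\Theta''(0)=2V'(0)/p\ne0$, so the third cumulant of $X$ is
nonzero, and $X$ is not normal. \hfill$\square$

\head{Proof of Theorem 4.} By Lemma 3, $M$ is finite near $0$. For small $r$, \eqref{ab} says that
the power means of $r/a$ and $r/b$ of two different orders are both equal to $1$. Power means of
unequal numbers increase strictly with the order, so $a=b=r$. Hence $M(\theta)=e^{\theta^2/2}$ near
$0$. \hfill$\square$

\bigskip\noindent{\bf 5. Remarks}

\head{Remark 1.} Identity \eqref{formal} expresses each even cumulant through the earlier ones,
starting with $3\kappa_4=(4-p)\kappa_3^2$. For a symmetric law it therefore gives normality at once.
In general it leaves all odd cumulants of order at least three free. So no comparison of finitely
many Edgeworth coefficients can prove Theorem 1, and the positivity of $F$ has to be used at all
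orders, as in Lemmas 3 and 4. Even integers $p$ must be excluded, since \eqref{exact} then involves
only the first $p$ moments of $X$.

\head{Remark 2.} Three ingredients of Theorem 3 have predecessors. Braverman, Mallows and Shepp
(1995) observed that the real change of variable $t\mapsto b\tan(t/b)$ in a ch.f.\ preserves
$\E|S_n|$, provided positive definiteness is kept. Our $\Theta$ is a complex change of variable with
the same purpose. Formula \eqref{ken} has the form of Kendall's (1957) identity for first passage
times. Proving the positivity of large powers by a uniform saddle point estimate is a known method;
see De Angelis (2003).

\head{Remark 3.} We have not computed $p_0$ or $p_1$, and the orders between them are not completely
settled. In particular, for $p=1$ and under \eqref{C}, the question of Braverman, Mallows and Shepp
remains open for critical laws, and only for them. A non-normal solution would have to be markedly
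asymmetric. Indeed, \eqref{sab} holds for every non-even $p$, and it shows that $\beta s_b$ tends to
$1$ from below as $r\to r_0$. By concavity,
$$\frac{d\log(\beta s_b)}{d\log x}\le1-s_b+p\bigl(\tfrac12-s_b\bigr),$$
so the limit of the right side cannot be negative. Hence $s\le(2+p)/(2+2p)$, which is equivalent to
$a_0\ge(1+p)^{1/p}\,b_0$. For $p=1$, the critical point $a_0$ is thus at least twice as far from the
origin as the point $-b_0$ where $M$ takes the same value.

\bigskip\centerline{\bf References}
\begin{description}
\item arXiv:2612.20988 (2026). First absolute moments of partial sums do not characterize the
Gaussian law. Preprint.

\item Braverman, M.\,Sh., Mallows, C.\,L. and Shepp, L.\,A. (1995). Characterization of probability
law by absolute moments of its partial sums. {\it Teor. Veroyatnost. i Primenen.}, {\bf 40},
270--285.

\item De Angelis, V. (2003). Asymptotic expansions and positivity of coefficients for large powers
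of analytic functions. {\it Int. J. Math. Math. Sci.}, {\bf 2003}, 1003--1025.

\item Eremenko, A. and Fryntov, A. (2021). Stability in the Marcinkiewicz theorem. {\it J. Math.
Phys. Anal. Geom.}, {\bf 17}, 463--467.

\item Hall, P. (1983). A distribution is completely determined by its translated moments. {\it Z.
Wahrsch. Verw. Gebiete}, {\bf 62}, 355--359.

\item Hsu, P.\,L. (1951). Absolute moments and characteristic functions. {\it J. Chinese Math. Soc.
(New Series)}, {\bf 1}, 257--280.

\item Kendall, D.\,G. (1957). Some problems in the theory of dams. {\it J. Roy. Statist. Soc.
Ser.\,B}, {\bf 19}, 207--212.

\item Lax, P.\,D. (1953). Nonlinear hyperbolic equations. {\it Comm. Pure Appl. Math.}, {\bf 6},
231--258.

\item Ledoux, M. and Talagrand, M. (1991). {\it Probability in Banach Spaces}. Springer, Berlin.

\item Lin, G.\,D. and Hu, C.-Y. (2018). Absolute moments in terms of characteristic functions.
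arXiv:1809.07460.

\item Peligrad, M. and Utev, S. (2006). Another approach to Brownian motion. {\it Stochastic
Process. Appl.}, {\bf 116}, 279--292.

\item Petrov, V.\,V. (1975). {\it Sums of Independent Random Variables}. Springer, Berlin.

\item Ransford, T. (1995). {\it Potential Theory in the Complex Plane}. Cambridge University Press,
Cambridge.

\item Urbanik, K. (1993). Moments of sums of independent random variables. In: {\it Stochastic
Processes} (eds. S. Cambanis et al.), pp.\,321--328. Springer, New York.

\item von Bahr, B. (1965). On the convergence of moments in the central limit theorem. {\it Ann.
Math. Statist.}, {\bf 36}, 808--818.
\end{description}
\end{document}
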